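# Signs of Outlier Eigenvectors and an All-or-Nothing Threshold in the Signed Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the two-community signed stochastic block model with sign noise $0<s<1/2$, Robertson proved that above a logarithmic mean degree the least eigenvalue of the normalized signed Laplacian is close to $2s$, and that the signs of its eigenvector recover almost every label. We prove a converse at all large mean degrees $d$, including bounded ones. With high probability, every eigenvector whose eigenvalue is separated from the spectrum of the mean Laplacian has sign overlap at most $2d^{-1/500}$ with the communities. Localization estimates do not give this conclusion, because they do not control the signs of small entries. As an application, we find the exact limit of the first-eigenvector estimator on the giant component. For $s$ outside a countable set, it passes directly from weak consistency to random guessing at $d=\log k/\lceil \pi/(4\arcsin\sqrt s)\rceil$, where $k$ is the community size.

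**MSC2020:** 05C80, 05C22, 60B20, 62H30

**Keywords:** signed graphs, normalized Laplacian, eigenvector localization, spectral clustering, synchronization

## 1. Introduction

A signed graph is balanced when its nodes split into two camps, with positive edges inside the camps and negative edges between them. In a connected balanced graph, the camps can be read from the signs of the first Laplacian eigenvector. Applying the same rule to noisy data gives the basic spectral method for signed clustering and $\pm1$ synchronization.

We study this rule in the model $\mathsf{SignedBlock}_k(p,q,s)$ of Robertson [15]. There are two communities of size $k$. Edges appear independently, with probability $p$ inside a community and $q$ across. They receive the balanced signs, and each sign is then reversed independently with probability $s$. Write $d=k(p+q)$. When $p=\gamma_1\log k/k$ and $q=\gamma_2\log k/k$ with $\gamma_1>\gamma_2>1$, it is shown in [15] that the normalized signed Laplacian $\mathcal L$ concentrates near the normalized mean Laplacian $\overline{\mathcal L}$. Hence $\lambda_1(\mathcal L)\to2s$, and $\operatorname{sgn}(u_1)$ is weakly consistent. How far can this conclusion be extended?

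In sparser graphs, dangling paths produce eigenvalues below $2s$ with localized eigenvectors. This is commonly taken to mean that the method fails. However, the estimator gives every coordinate the same weight, however small it is, and a localized eigenvector can have entirely correct signs. For example, take $s=0$, $p=q$ and fixed $d$. The leading adjacency eigenvector is localized [8], yet by the Perron–Frobenius theorem it labels its whole component correctly. A lower bound must therefore control the signs in the far tail of the eigenvector. Our main result does so for all outliers at once.

**Theorem 1.1** (Informal statement of Theorem 3.1). *Fix $0<s<1/2$ and let $d$ be large. With high probability, every eigenvector of $\mathcal L$ whose eigenvalue is separated from the spectrum of $\overline{\mathcal L}$ either vanishes on almost all nodes, or is positive on about half of each community and negative on about half.*

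Thus the concentration of $\lambda_1$ near $2s$ cannot be lost to a lower outlier without losing the estimator too. Small components create trivial zero eigenvalues, so we give the method the benefit of discarding them.

**Theorem 1.2** (Informal statement of Theorem 4.1). *Let $u_1$ be a first eigenvector on the giant component, and let $m=\lceil\pi/(4\arcsin\sqrt s)\rceil$. For $s$ outside a countable set:*

1. *If $d=\gamma\log k$ with $\gamma>1/m$, then $\operatorname{sgn}(u_1)$ misclassifies a fraction $o(1)$ of the nodes.*
2. *If $d\to\infty$ and $d\le(\log k)/m$, then it misclassifies a fraction $1/2-o(1)$.*

For the value $s=0.1$ used in the experiments of [15], the exact condition is $\gamma_1+\gamma_2>1/3$. Below it, consistent recovery remains possible by other methods (Remark 4.2).

### 1.1 Related work

The failure of unregularized spectral clustering on sparse graphs is described through numerics and statistical physics in [10, 11]. Zhang and Rohe [16] prove that dangling sets create many small eigenvalues. Regularization as a remedy is analyzed in [13], and for signed graphs in [3]. Rigorous localization results for adjacency matrices include [1, 8]. We know of no earlier proof that the signs of the localized eigenvectors are uninformative.

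The eigenvalue mechanism in Section 4 is not new. Hoffman, Kahle and Paquette [7] found a transition in the normalized spectral gap of the Erdős–Rényi giant at degree $\frac12\log n$, and conjectured further ones at $\frac1m\log n$. Ducatez and Rivier [4] proved such transitions for the unnormalized Laplacian and identified dangling paths as their cause. We adapt this picture. Our contribution is Theorem 3.1.

The closest result on signs is that of Huang and Rudelson [9]. They prove that a bulk adjacency eigenvector of $G(n,p)$ has balanced signs for $p\ge n^{-c}$, and treat edge eigenvectors for constant $p$. Those eigenvectors are delocalized. Backhausz and Szegedy [2] use entropy to describe the entries of all almost-eigenvectors of random regular graphs. At their scale of $n^{-1/2}$, a localized vector has a degenerate limit. Our use of an eigenvalue equation as a recursion for a heavy-tailed distribution is motivated by the cavity method of [14].

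### 1.2 Outline of this article

Section 2 fixes notation and lists the properties of the random graph that we need. Section 3 proves the theorem on signs, and Section 4 derives the threshold. Appendix A contains the proofs of the lemmas.

## 2. Background

### 2.1 Signed graphs and notation

Let $n=2k$ and $V=[n]$, and let $z\in\{\pm1\}^n$ be the vector of community labels. Write $A$ for the signed adjacency matrix and $D=\operatorname{diag}(d_x)$ for the degree matrix. Put $\mathcal L=I-D^{-1/2}AD^{-1/2}$, with $D^{-1/2}_{xx}=0$ at isolated nodes. We fix
$$\theta=1-2s\in(0,1),\qquad \kappa=\frac{p-q}{p+q}\in[0,1),$$
and let $d=k(p+q)$ vary with $n$. By [15, Lemma 2.4], the spectrum of $\overline{\mathcal L}$ converges to
$$\Lambda=\{2s,\ 1-\theta\kappa,\ 1\}.$$
With $\operatorname{sgn}(0)=1$, the *overlap* of a vector $u$ is
$$\operatorname{ov}(u)=\Big|\frac1n\sum_xz_x\operatorname{sgn}(u_x)\Big|.$$
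The misclassified fraction is $(1-\operatorname{ov}(u))/2$.

Inner products and vector norms are normalized, so that $\langle v,w\rangle=\frac1n\sum_xv_xw_x$ and $\|v\|_r^r=\frac1n\sum_x|v_x|^r$. Likewise, $|S|=\#S/n$ denotes the *density* of a set. Scalar functions act on vectors entrywise. The operator $Q$ replaces each entry by the average over its community. We also set
$$\tau(t)=\max\{-1,\min\{t,1\}\},\qquad a(v)=\|\tau(v)\|_2^2.$$
Then $\sqrt{a(\cdot)}$ is subadditive, and $|\{|v|>r\}|\le a(v)/r^2$ for $0<r\le1$.

Throughout, $d_0\le d\le\log^2n$ and
$$\nu=\tfrac1{100},\qquad \beta=d^{-1+\nu},\qquad \ell=\lceil\log^2d\rceil,\qquad K=\lceil d^{11\nu}\rceil.$$
The constants $c,C,d_0$ may depend on $s$, $\kappa$ and the parameter $\varepsilon$ of Theorem 3.1, and $d_0$ is always sufficiently large. We write $X\lesssim Y$ for $X\le C\ell^CY$. A quantity is *negligible* if it is at most $d^{C\ell}e^{-c\ell^2}$, which is smaller than any fixed power of $d^{-\ell}$. "With high probability" refers to $n\to\infty$.

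### 2.2 Properties of the random graph

In all lemmas and proofs we conjugate $A$ by $\operatorname{diag}(z)$. This multiplies each eigenvector entrywise by $z$. The edge signs become independent with mean $\theta$, and independent of the unsigned graph. With
$$\Pi=\tfrac1n(\mathbf 1\mathbf 1^T+\kappa zz^T),$$
the pair $xy$ is an edge with probability $d\,\Pi_{xy}$, and $\mathbb EA=\theta d\,\Pi-\theta pI$. We use the following case of [13, Theorem 2.1].

**Theorem 2.1** (Le, Levina and Vershynin). *Let $M$ be the adjacency matrix of an unsigned graph with independent edges of probability at most $\alpha/n$. With probability at least $1-1/n$, the following holds. If $M'$ results from deleting all edges at a set of at most $10n/\alpha$ nodes and has maximum degree $\alpha'$, then $\|M'-\mathbb EM\|_{\rm op}\le C(\sqrt\alpha+\sqrt{\alpha'})$.*

Let $W=\{x:|d_x-d|\le\ell\sqrt d\}$. Let $W'$ consist of the nodes of $W$ whose neighbors all lie in $W$. Let $A_W$ be $A$ with the rows and columns outside $W$ set to zero, and put $B=dD^{-1}A_W$. The nonzero entries of $B$ have modulus $1+O(\ell/\sqrt d)$.

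For a walk $\omega=(x_0,\dots,x_j)$ in $W$, put $B_\omega=\prod_iB_{x_{i-1}x_i}$ and $\sigma_\omega=\operatorname{sgn}B_\omega$. Let $\Omega_j(y)$ be the set of such walks ending at $y$. For $j\le2\ell$,
$$|B_\omega|\le2,\qquad \#\Omega_j(y)\le2d^j.\tag{1}$$

**Lemma 2.2.** *With high probability:*

*(i) $|V\setminus W'|$ is negligible, and $\frac1n\sum_xd_x^2\le2d^2$.*

*(ii) $\|A_W-\theta d\,\Pi\|_{\rm op}\le C\sqrt d$.*

*(iii) Every $y$ outside a set of negligible density satisfies*
$$\Big|\sum_{\omega\in\Omega_j(y)}\chi(x_0)\,\sigma_\omega F(|B_\omega|)\Big|\le d^{j-3}\operatorname{Lip}(F)$$
*for all $\ell\le j\le2\ell$, both $\chi\in\{\mathbf 1,z\}$, and all Lipschitz $F:[0,2]\to\mathbb R$ with $F(0)=0$.*

Part (iii) says that long walks have nearly unbiased signs. It is the only place where the proof of Theorem 3.1 needs $s>0$. Next, let $N_T(x)$ be the number of neighbors of $x$ in $T$.

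**Lemma 2.3.** *With high probability, for all $\delta\ge d^{-2\ell}$ and all $T$ with $|T|\le\delta$,*
$$\|(N_T-1)_+\|_1\lesssim\delta(1+d^2\delta).$$
*If also $d\delta\le K/8$, then $\|(N_T-K)_+\|_1\le CK\delta$.*

Finally, define the vector of compound Poisson characteristic functions
$$\Psi(v)=\exp\big(-d\,\Pi(1-\cos v)+i\theta d\,\Pi\sin v\big).$$

**Lemma 2.4.** *With high probability, the following hold for every $S$ with $|S|\le2\beta$, all real vectors $w,w'$ supported on $S$, and every real vector $\xi$ that is constant on each community.*

*(i) The vector $v=w+\mathbf 1_{S^c}(Aw'+\xi)$ satisfies $\|Qe^{iAv}-\Psi(v)\|_\infty\le d^{-1/4}$.*

*(ii) If $a(w)\ge14\ell\beta/d$, then $a(Aw)\ge c\ell\beta$.*

These lemmas are proved in Appendix A.1.

## 3. Signs of outlier eigenvectors

**Theorem 3.1.** *Fix $s\in(0,1/2)$, $\kappa\in[0,1)$ and $\varepsilon\in(0,1)$. There is $d_0$ such that, if $d_0\le d\le\log^2n$, then with high probability every eigenpair $(\lambda,u)$ of $\mathcal L$ with $\operatorname{dist}(\lambda,\Lambda)\ge\varepsilon$ satisfies one of the following.*

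*(a) The vector $u$ has at most $n/\sqrt d$ nonzero entries.*

*(b) In each community, the fractions of positive and of negative entries of $u$ are both within $d^{-1/500}$ of $1/2$.*

*In either case, $\operatorname{ov}(u)\le2d^{-1/500}$.*

The upper bound on $d$ loses nothing, since above it there are no such eigenvalues by [15, Theorem 3.6]. No simplicity or spacing of the eigenvalues is assumed.

From now on, fix a graph satisfying Lemmas 2.2–2.4. The rest of the proof is deterministic. Put $\mu=1-\lambda$, so that $\varepsilon\le|\mu|\le1$ and $u$ vanishes at isolated nodes. In the next four lemmas, **$g$ is any real multiple of $D^{-1/2}u$ with $a(g)\le\beta$**. We write $g_j=g/(\mu d)^j$. Then
$$Ag=\mu Dg,\qquad\text{and hence}\qquad g_j=Bg_{j+1}\ \text{ on }W'.\tag{2}$$
Normalizing by $a(g)$ lets us ignore the few entries that carry the Euclidean norm. The first lemma bounds the number of large entries.

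**Lemma 3.2.** *For $0\le j\le\ell+1$, we have $a(g_j)\le b_j:=d^{-1-j+2\nu}$.*

Large entries are rare enough that they seldom meet in one row of (2). A nonlinear function can therefore be moved inside the sum.

**Lemma 3.3.** *Let $\varphi\in\{\tau,\ \sin-\tau\}$ and $0\le j\le\ell$. The vector*
$$R_j(x)=\sup_{|t|\le2}\Big|\varphi(tg_j(x))-\sum_y\varphi\big(tB_{xy}g_{j+1}(y)\big)\Big|$$
*satisfies $\|R_j\|_1\le Cd^{-4\nu}b_j$.*

Iterating this relation produces sums over long walks, whose signs cancel by Lemma 2.2(iii). The separation of $\lambda$ from $\Lambda$ then removes the remaining linear term.

**Lemma 3.4.** $\|Q\sin g\|_\infty\le d^{-1-\nu}$.

Last, the entries of $Ag$ are distributed as if $g$ were independent of $A$.

**Lemma 3.5.** $\|Qe^{iAg}-\Psi(g)\|_\infty\le2d^{-1/4}$.

The proofs are in Appendix A.2. We now deduce the theorem.

*Proof of Theorem 3.1.* Both alternatives are unchanged by multiplying $u$ by $z$, and either one gives the overlap bound. Suppose that (a) fails. As $t\to\infty$, the continuous function $a(tD^{-1/2}u)$ increases to the density of the support of $u$, which exceeds $\beta$. We may therefore choose $g$ with $a(g)=\beta$.

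Fix a community, choose $x$ uniformly from it, and put $Y=(Ag)_x=\mu d_xg_x$. Then $Y$ has the sign of $\mu u_x$. Let $\phi$ be its characteristic function. For $|t|\le1$, apply Lemmas 3.4 and 3.5 to $tg$. Since $\Pi=\Pi Q$ is stochastic with entries at least $(1-\kappa)/n$, we get
$$|\operatorname{Im}\phi(t)|\le2d^{-\nu},\qquad |\phi(t)|\le\exp\big(-(1-\kappa)d\,\|1-\cos tg\|_1\big)+2d^{-1/4}.\tag{3}$$

We first show that $Y$ is rarely small, following Esseen's method [5]. For $r\ne0$ and $M\ge1$,
$$\int_0^1\exp\Big(-M\,\frac{1-\cos tr}{\tau(r)^2}\Big)dt\le\frac C{\sqrt M}.$$
For $|r|\le1$ this follows from $1-\cos tr\ge t^2r^2/3$, and for $|r|>1$ from periodicity. Apply Jensen's inequality to the exponential in (3), with weights $\tau(g_y)^2/(n\beta)$ and $M=(1-\kappa)d\beta$. This gives $\int_0^1|\phi|\le Cd^{-\nu/2}$.

Esseen's inequality states that $\sup_y\mathbb P(|Y-y|\le1)\le C\int_{-1}^1|\phi|$. Covering by unit intervals yields
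$$\mathbb P(|Y|\le d^{\nu/4})\le Cd^{-\nu/4}.\tag{4}$$
Also $\mathbb P(|Y|>2d)\le4\beta$, since this event requires $x\notin W$ or $|g_x|>1$.

The function $y\mapsto\frac2\pi\int_{d^{-2}}^1\frac{\sin ty}t\,dt$ is bounded by an absolute constant. It equals $\operatorname{sgn}(y)+O(d^{-\nu/4})$ when $d^{\nu/4}<|y|\le2d$. Hence, by (3),
$$|\mathbb E\operatorname{sgn}Y|\le\frac2\pi\int_{d^{-2}}^1\frac{|\operatorname{Im}\phi(t)|}t\,dt+Cd^{-\nu/4}\le Cd^{-1/400}.$$
Since (4) also bounds $\mathbb P(Y=0)$, alternative (b) follows. ∎

**Remark 3.6.** We have not optimized the exponent. For fixed $d$, the theorem bounds the overlap by a small constant. We do not prove that it tends to zero with $n$ in that case.

## 4. Application: The threshold for the first eigenvector

Let $\mathcal L_*$ be the restriction of $\mathcal L$ to the largest component. We extend its eigenvectors by zero, which makes them eigenvectors of $\mathcal L$.

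**Theorem 4.1.** *Fix $\kappa\in[0,1)$ and $s\in(0,1/2)$ such that $\pi/(4\arcsin\sqrt s)$ is not an integer, and let $m$ be its ceiling. Let $u_1$ be any eigenvector for $\lambda_1(\mathcal L_*)$.*

1. *If $d=\gamma\log k$ with fixed $\gamma>1/m$, then $\lambda_1(\mathcal L_*)\to2s$ and $\operatorname{ov}(u_1)\to1$ in probability.*
2. *If $d_0\le d\le(\log k)/m$, then with high probability $\mathcal L_*$ has at least $ne^{-md}\ge2$ eigenvalues, counted with multiplicity, that are at most $1-\cos\frac\pi{2m}<2s$. Every eigenvector for such an eigenvalue, and in particular $u_1$, has overlap at most $2d^{-1/500}$.*

*Proof.* The definition of $m$ gives $m\ge2$ and
$$\cos\frac\pi{2(m-1)}<\theta<\cos\frac\pi{2m}.\tag{5}$$

*Part 2.* Let $V_0$ contain $\lceil0.9k\rceil$ nodes of each community. The graph on $V_0$ contains an Erdős–Rényi graph with edge probability $q=(1-\kappa)d/n$. With high probability it therefore has a component $H$ with more than $n/2$ nodes. Condition on the graph on $V_0$.

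Let $X$ count the paths $x_1,\dots,x_m$ outside $V_0$ whose only other incident edge joins $x_1$ to $H$. Then
$$\mathbb EX\ge cn^m\cdot q^{m-1}\cdot nq\cdot e^{-md}\ge c\,nd^me^{-md}\to\infty.$$
Distinct counted paths are disjoint. For two disjoint sequences, the joint probability is at most $(1-p)^{-m^2}=1+o(1)$ times the product of the probabilities. By Chebyshev's inequality, $X\ge ne^{-md}$ with high probability.

On each counted path, set $f(x_i)=\pm\sin\frac{\pi i}{2m}$, with signs chosen to satisfy its edges, and set $f=0$ elsewhere. The vector $D^{1/2}f$ has Rayleigh quotient $1-\cos\frac\pi{2m}$. No edge joins two counted paths, so the min–max principle gives the eigenvalue count. By (5), Theorem 3.1 applies with $\varepsilon=\cos\frac\pi{2m}-\theta$.

*Part 1.* Choose $\gamma'\in(1/m,\gamma)$, and let $U=\{x:d_x\le\alpha d\}$ for a small constant $\alpha>0$. Consider a fixed set of boundedly many nodes. By Chernoff's bound, each of them has at most $\alpha d$ neighbors outside the set with probability at most $n^{-\gamma'}$, and these events are independent.

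Thus the expected number of trees on at most $m+1$ nodes that contain $m$ nodes of $U$ is $O(nd^mn^{-m\gamma'})=o(1)$. The expected number of cycles of length less than $m$ that meet $U$ is $O(d^mn^{-\gamma'})=o(1)$. So, with high probability, $U$ induces a forest whose components have fewer than $m$ nodes, and every node has fewer than $m$ neighbors in $U$.

Now let $H$ be the largest component, so that $|H|\to1$. Split $I-\mathcal L_*$ into blocks indexed by $H\setminus U$ and $H\cap U$. The off-diagonal block has norm $o(1)$, because
$$\sum_{y\in H\setminus U}\frac1{d_y}\Big(\sum_{x\in U,\ x\sim y}\frac{|v_x|}{\sqrt{d_x}}\Big)^2\le\frac m{\alpha d}\sum_{x\in U}v_x^2.$$

The first diagonal block is $JAJ/d$, where $J$ is diagonal with entries $\sqrt{d/d_x}$ on $H\setminus U$ and zero elsewhere. We have $\|J\|_{\rm op}\le\alpha^{-1/2}$ and $\|J\mathbf 1-\mathbf 1\|_2\to0$. Moreover, $\|A-\mathbb EA\|_{\rm op}=O(\sqrt d)$ with high probability by [15, Theorem 3.1]. Hence this block is $\theta\Pi+o(1)$ in operator norm.

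The second diagonal block is a direct sum over trees with $j\le m-1$ nodes, each having an outgoing edge. Switch the signs of such a tree to be positive, and delete all its outgoing edges but one. This lowers degrees, so it can only increase the entries and the top eigenvalue of the block.

We now use edge doubling, as in [12]. Let $f$ be a function on the tree, extended by zero to the outer endpoint of the remaining edge. A depth-first tour from that endpoint has length $2j$, uses each edge twice, and visits each tree node $x$ exactly $d_x$ times. The least Dirichlet eigenvalue of a path of length $2j$ gives
$$2\sum_{\{x,y\}\text{ an edge}}(f_x-f_y)^2\ge\Big(2-2\cos\frac\pi{2j}\Big)\sum_xd_xf_x^2.$$
So this block has top eigenvalue at most $\cos\frac\pi{2(m-1)}<\theta$.

By Weyl's inequality, the top eigenvalue of $I-\mathcal L_*$ tends to $\theta$ and is separated from the others by a constant. By the Davis–Kahan theorem, a suitable multiple of its eigenvector is within $o(1)$ of $\mathbf 1$ in $\|\cdot\|_2$. Undoing the conjugation gives $\operatorname{ov}(u_1)\to1$. ∎

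**Remark 4.2.** The failure in part 2 belongs to the estimator. By Lemma 2.2(ii) and the Davis–Kahan theorem, the leading eigenvector of the trimmed matrix $A_W$ has overlap $1-O(1/d)$ on the same graphs.

## Appendix A. Missing proofs

### A.1 Proofs from Section 2

*Proof of Lemma 2.2.* We first bound the expected densities of the exceptional sets. Chernoff's bound gives $\mathbb P(x\notin W)\le e^{-c\ell^2}$, and we have $\mathbb Ed_x^2\le d^2+d$. Since $\#(V\setminus W')\le\sum_{x\notin W}(1+d_x)$, the Cauchy–Schwarz inequality shows that $\mathbb E|V\setminus W'|$ is negligible.

For (iii), condition on the unsigned graph. This fixes $\Omega_j(y)$ and every $|B_\omega|$. For a fixed $\Omega\subseteq\Omega_j(y)$, put $Z=\sum_{\omega\in\Omega}\chi(x_0)\sigma_\omega$. Expand $\mathbb EZ^{2\ell^2}$ over tuples of walks, which have $M=2\ell^2j\le4\ell^3$ steps in total.

Trace the walks in turn, backwards from $y$. Call a step *old* if its edge has already been traced, and *new* otherwise. There are at most $M$ choices for an old step and $d+\ell\sqrt d$ for a new one. A tuple with $r$ old steps uses at least $M-2r$ edges exactly once, so it contributes at most $\theta^{M-r}\theta^{-r}$. Therefore
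$$\mathbb EZ^{2\ell^2}\le\big(\theta(d+\ell\sqrt d)+M/\theta\big)^M\le\big((1-s)d\big)^M.$$
Since $j\ge\log^2d$, Markov's inequality gives $\mathbb P(|Z|>d^{j-4})\le(d^4(1-s)^j)^{2\ell^2}\le e^{-2\ell^2}$.

Order $\Omega_j(y)$ by decreasing $|B_\omega|$, breaking ties lexicographically. By (1), every initial segment differs by at most $d^{j-4}$ walks from one of at most $d^5$ fixed initial segments. Hence, except with negligible probability,
$$\sup_t\Big|\sum_{\omega:\,|B_\omega|>t}\chi(x_0)\sigma_\omega\Big|\le2d^{j-4}$$
for all the relevant $j$ and $\chi$. Integrating against $F'(t)$ over $[0,2]$ gives the inequality in (iii).

We next pass from expectations to high probability. Whether a node is exceptional depends only on its neighborhood of radius $2\ell+1$. Outside an event of probability $n^{-10}$, all degrees are at most $\log^3n$, and these neighborhoods have size $n^{o(1)}$. Resampling one pair changes it with probability at most $4d/n$. The Efron–Stein inequality thus bounds the variance of each exceptional density by $n^{-1+o(1)}$, and likewise that of $\frac1n\sum d_x^2$. As $e^{-c\ell^2}=n^{-o(1)}$, Chebyshev's inequality proves (i) and (iii).

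For (ii), apply Theorem 2.1 separately to the positive and the negative edges, with $\alpha=2d$, deleting the edges at $V\setminus W$. ∎

*Proof of Lemma 2.3.* Fix a nonempty $T$ and put $t=|T|$. The variables $N_T(x)$ for $x\notin T$ and the number $E_T$ of edges inside $T$ are independent. Each $N=N_T(x)$ is a sum of independent Bernoulli variables with mean at most $2dt$. So $\mathbb Ee^N\le e^{4dt}$ and $\mathbb P(N=i)\le(2dt)^i/i!$. It follows that
$$\mathbb Ee^{(N-1)_+}\le e^{Cd^2t^2},\qquad\mathbb Ee^{(N-K)_+}\le1+e^{4dt-K}.$$
The nodes of $T$ contribute at most $2E_T$ to either sum, and $\mathbb Ee^{2E_T}\le e^{Cndt^2}$. By Markov's inequality, each of the bounds
$$\|(N_T-1)_+\|_1\le3t\log(e/t)+Cd^2t^2,$$
$$\|(N_T-K)_+\|_1\le3t\log(e/t)+Cdt^2+e^{4dt-K}$$
fails with probability at most $(e/t)^{-3nt}$. There are at most $(e/t)^{nt}$ sets of density $t$, so with high probability both bounds hold for all $T$. They imply the lemma, because $t\log(e/t)\lesssim\delta$ and $e^{-K/2}\le\delta$ whenever $\delta\ge\max\{t,d^{-2\ell}\}$. ∎

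*Proof of Lemma 2.4.* For a deterministic vector $v$,
$$\mathbb Ee^{i(Av)_x}=\prod_{y\ne x}\big(1+d\,\Pi_{xy}(\cos v_y-1+i\theta\sin v_y)\big)=\Psi(v)_x+O(d^2/n).\tag{6}$$

Since $A$ has integer entries, $e^{iAv}$ and $\Psi(v)$ depend on $w,w',\xi$ only modulo $2\pi$. Round these parameters to a grid of mesh $d^{-5}$. By Lemma 2.2(i), this changes $Qe^{iAv}$, $\Psi(v)$, $\|1-\cos w\|_1$ and $\|1-\cos Aw\|_1$ by $O(d^{-3})$. There are at most $\exp(Cn\beta\log d)$ choices of $S$ and of the rounded parameters. Fix one.

(i) The variables $e^{i(Aw)_x}$ for $x\notin S$ are independent. By (6) and Hoeffding's inequality, their average over each community is within $d^{-1/4}/4$ of $\Psi(w)$, except with probability $Ce^{-cn/\sqrt d}$.

Condition on all entries of $A$ in the rows and columns of $S$. This fixes $v'=\mathbf 1_{S^c}v$. For $x\notin S$, the conditional mean of $e^{i(Av)_x}$ is $e^{i(Aw)_x}\Psi(v')_x+O(d^2/n)$.

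Each remaining independent entry of $A$ affects only two of these variables. For real variables $Z_x$ with this property, Finner's inequality [6] states that $\mathbb E\prod_xe^{tZ_x}\le\prod_x(\mathbb Ee^{2tZ_x})^{1/2}$. So Hoeffding's bound holds for the real and imaginary parts, with its exponent halved. The community averages are thus within $d^{-1/4}/4$ of their conditional means, except with probability $Ce^{-cn/\sqrt d}$.

Now $\Psi(v')$ is constant on communities, $\Psi(w)\Psi(v')=\Psi(v)$, and the nodes of $S$ contribute $O(\beta)$. Since $\beta\log d\ll d^{-1/2}$, a union bound proves (i).

(ii) Suppose the grid vector $w$ has $\|1-\cos w\|_1\ge\ell\beta/d$. Then $|\Psi(w)|\le e^{-\ell\beta}$ on at least one community. For $x\notin S$ in that community, the variables $1-\cos(Aw)_x$ are independent, lie in $[0,2]$, and have mean at least $\ell\beta/2$. Chernoff's bound gives $\|1-\cos Aw\|_1\ge c\ell\beta$, except with probability $e^{-cn\ell\beta}$. This survives the union bound because $\ell\gg\log d$.

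For a general $w$ as in (ii), use $\int_0^1(1-\cos tr)\,dt\ge\tau(r)^2/7$ to find $t\in[0,1]$ with $\|1-\cos tw\|_1\ge2\ell\beta/d$. Rounding $tw$ gives $2a(Aw)\ge\|1-\cos tAw\|_1\ge c\ell\beta$. ∎

### A.2 Proofs from Section 3

We begin with two scalar inequalities. Let $t=t_1+t_2+\cdots$ be a finite sum, and put $\rho=\sum_{i\ge2}|\tau(t_i)|$. If $\varphi$ is bounded and Lipschitz with $\varphi(0)=0$, then comparing both terms with $\varphi(t_1)$ gives
$$\Big|\varphi(t)-\sum_i\varphi(t_i)\Big|\le C\rho.\tag{7}$$
If $\varphi\in\{\tau,\sin-\tau\}$ and $\rho<1$, then
$$\Big|\varphi(t)-\sum_i\varphi(t_i)\Big|\le C\rho\Big(\tau(t)^2+\sum_i\tau(t_i)^2\Big).\tag{8}$$
To see (8), subtract the linear function $\varphi'(0)r$ from $\varphi(r)$, which leaves the left side unchanged. The new derivative is $O(\tau(r)^2)$. Integrate it from $t_1$ to $t$, and from $0$ to each $t_i$ with $i\ge2$.

For a vector $h$, let $\rho_h(x)$ be the sum of $|\tau(h_y)|$ over the neighbors $y$ of $x$, with one largest term omitted. Equivalently,
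$$\rho_h(x)=\int_0^1\big(N_{\{|h|>r\}}(x)-1\big)_+\,dr.\tag{9}$$

*Proof of Lemma 3.2.* The case $j=0$ is the assumption on $g$. Suppose that $a(g_j)\le b$, and put
$$S=\{x\in W:|g_j(x)|>1\},\qquad h'=\mathbf 1_Sg_{j+1},\qquad h''=\mathbf 1_{W\setminus S}\,g_{j+1}.$$
Then $|S|\le b$ and $\|h''\|_2\le C\sqrt b/d$. Hence
$$a(g_{j+1})\le a(h')+Cb/d^2+|V\setminus W|.\tag{10}$$
By (2),
$$Ah'=A_Wh'=d^{-1}Dg_j-A_Wh''\quad\text{on }W'.\tag{11}$$

First take $j=0$ and $b=\beta$. Since $\|A_W\|_{\rm op}\le2d$, equation (11) gives $a(Ah')\le C\beta$. Lemma 2.4(ii) then forces $a(h')\le14\ell\beta/d$. By (10), $a(g_1)\le b_1/2$.

Now let $1\le j\le\ell$ and $b_j/2\le b\le b_j$. We claim that
$$a(g_{j+1})\le(1+d^{-1/4})\,b/d.$$
Since $(1+d^{-1/4})^\ell\le2$, the lemma follows from this by induction.

Put $\alpha=a(h')$. By (10), we may assume $\alpha\ge b/d$. The support $T$ of $A_Wh'$ has density at most $2db\le2d^{-1+2\nu}$. Using Lemma 2.2(ii) and $\|\Pi h''\|_\infty\le2\|h''\|_2$, we obtain
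$$\|\mathbf 1_TA_Wh''\|_2\le C\big(\sqrt d+d\sqrt{|T|}\big)\|h''\|_2\le Cd^{-1/2+\nu}\sqrt b.$$
So (11) gives $a(A_Wh')\le(1+d^{-1/3})b$.

For $r\le1$, the set $\{|h'|>r\}$ has density at most $\min\{b,\alpha/r^2\}$. By (9) and Lemma 2.3,
$$\|\rho_{h'}\|_1\lesssim(1+d^2b)\sqrt{b\alpha}\lesssim d^{1/2+2\nu}\alpha.$$
Apply (7) with $\varphi=\tau^2$ to each row of $A_Wh'$, and average over the rows. This gives
$$(d-\ell\sqrt d)\big(\alpha-|V\setminus W'|\big)\le a(A_Wh')+C\|\rho_{h'}\|_1.$$
Hence $\alpha\le(1+2d^{-1/3})b/d$, and (10) proves the claim. ∎

*Proof of Lemma 3.3.* Put $b=b_j$, $h=g_{j+1}$, $\eta=d^{-4\nu}$, $\zeta=\eta/K$ and $T_r=\{|h|>r\}$. For $\eta/d\le r\le1$, Lemma 3.2 at the levels $j$ and $j+1$ gives
$$|T_r|\le\delta_r:=\min\Big\{\frac b{(\varepsilon\eta)^2},\ \frac b{dr^2}\Big\}.$$
In particular, $d\delta_r\le Cd^{10\nu}\le K/8$.

For $x\in W$, split the integral (9) at $\eta/d$ and $\zeta$. This yields $\rho_h(x)\le3\eta+E(x)$, where
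$$E=\int_{\eta/d}^{\zeta}(N_{T_r}-K)_+\,dr+(N_{T_\zeta}-1)_+.$$
By Lemma 2.3,
$$\|E\|_1\lesssim\frac{Kb}{\eta\sqrt d}+\delta_\zeta(1+d^2\delta_\zeta)\lesssim\big(d^{15\nu-1/2}+d^{62\nu-1}\big)b.$$
Thus $\|E\|_1\le\eta b$.

Let $x\in W'$ and $|t|\le2$. By (2), the numbers $tB_{xy}h_y$ sum to $tg_j(x)$. If we list a largest one first, then $\rho\le4\rho_h(x)$. Use (8) when $E(x)\le\eta$, and (7) otherwise. In both cases,
$$R_j(x)\le C\eta\Big(\tau(g_j(x))^2+\sum_{y\sim x}\tau(h_y)^2\Big)+CE(x).$$
So the nodes of $W'$ contribute at most $C\eta b$ to $\|R_j\|_1$. Elsewhere $R_j\le Cd$, and the contribution is negligible. ∎

*Proof of Lemma 3.4.* Fix $\chi\in\{\mathbf 1,z\}$. It suffices to prove $|\langle\chi,\varphi(g)\rangle|\lesssim d^{-1-2\nu}$ for $\varphi=\sin-\tau$ and for $\varphi=\tau$. Note that $d^j\|R_j\|_1\le Cd^{-1-2\nu}$ for $j\le\ell$.

*The function $\varphi=\sin-\tau$.* Put $\Phi_0=\varphi(g)$. For $j\ge1$, let $\Phi_j(x)=\sum_\omega\varphi(B_\omega g_j(x_j))$, summed over the walks of length $j$ in $W$ that start at $x$. Lemma 3.3 with $t=B_\omega$, together with (1), gives $\|\Phi_j-\Phi_{j+1}\|_1\le2d^j\|R_j\|_1$. Hence $\|\varphi(g)-\Phi_\ell\|_1\lesssim d^{-1-2\nu}$. Since $\varphi$ is odd,
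$$\langle\chi,\Phi_\ell\rangle=\frac1n\sum_y\sum_{\omega\in\Omega_\ell(y)}\chi(x_0)\,\sigma_\omega\,\varphi\big(|B_\omega|g_\ell(y)\big).$$

The exceptional nodes $y$ of Lemma 2.2(iii) contribute a negligible amount. Nodes with $|g_\ell(y)|>d$ have $|g_{\ell+1}(y)|>1$, so they contribute at most $Cd^\ell b_{\ell+1}$. At every other node, the function $F(r)=\varphi(rg_\ell(y))$ has Lipschitz constant at most $Cd\,\tau(g_\ell(y))^2$ on $[0,2]$. By Lemma 2.2(iii), these nodes contribute at most $Cd^{\ell-2}b_\ell$. The total is $O(d^{-2+2\nu})$, which suffices.

*The function $\varphi=\tau$.* For every nonzero $B_{xy}$ and real $r$, we have $|\tau(B_{xy}r)-B_{xy}\tau(r)|\lesssim d^{-1/2}\tau(r)^2$. Put $P=B/d$ and $v_j=d^j\tau(g_j)$. Lemmas 3.2 and 3.3 give
$$\|v_j-Pv_{j+1}\|_1\le Cd^{-1-2\nu},\qquad0\le j\le\ell.$$
By (1), $\|P^iv\|_1\le4\|v\|_1$ for $i\le2\ell$. So $v_0$ is within $C\ell d^{-1-2\nu}$ of both $P^\ell v_\ell$ and $P^{\ell+1}v_{\ell+1}$. With $w=\mu v_{\ell+1}-v_\ell$, it follows that
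$$\|(\mu I-P)v_0-P^{\ell+1}w\|_1\lesssim d^{-1-2\nu}.$$

The vector $w$ vanishes wherever $|g_\ell|\le1$, and it is bounded by $2d^{\ell+1}$. Thus $\|w\|_1\le2d^{2\nu}$. Lemma 2.2(iii) with $F(r)=r$ gives $|\langle\chi,P^jw\rangle|\le3d^{-3+2\nu}$ for $\ell\le j\le2\ell$. Consequently,
$$|\langle\chi,P^i(\mu I-P)v_0\rangle|\lesssim d^{-1-2\nu},\qquad0\le i\le5.\tag{12}$$

Let $f(t)=t(t-\theta)(t-\theta\kappa)$. The polynomial $f(\mu)^2-f(t)^2$ is $\mu-t$ times a polynomial of degree five with bounded coefficients. By (12),
$$\big|f(\mu)^2\langle\chi,v_0\rangle-\langle\chi,f(P)^2v_0\rangle\big|\lesssim d^{-1-2\nu}.$$
We have $f(\theta\Pi)=0$, and $\|P-\theta\Pi\|_{\rm op}\lesssim d^{-1/2}$ by Lemma 2.2(ii). Hence $\|f(P)^2v_0\|_2\lesssim d^{-1}\sqrt\beta\le d^{-1-2\nu}$. Finally, $\operatorname{dist}(\lambda,\Lambda)\ge\varepsilon$ gives $|f(\mu)|\ge\varepsilon^3$. This proves the bound for $v_0=\tau(g)$. ∎

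*Proof of Lemma 3.5.* Let $S=\{|g|>1\}\cup(V\setminus W')$, so that $|S|\le2\beta$. Put $w=\mathbf 1_Sg$, $w'=w/(\mu d)$ and $g'=\mathbf 1_{S^c}g$. Then $\|g'\|_2\le\sqrt\beta$. On $S^c$, equation (2) reads
$$g-Aw'=(I-D/d)g'+\frac{A_Wg'}{\mu d}.$$
By Lemma 2.2(ii), the right side differs from $(\theta/\mu)\Pi g'$, which is constant on communities, by a vector of norm $\|\cdot\|_2\lesssim\sqrt{\beta/d}$.

On each community, let $\xi$ be the average of $g-Aw'$ over its nodes outside $S$. This is the best constant approximation in $\|\cdot\|_2$. Put $v=w+\mathbf 1_{S^c}(Aw'+\xi)$ and $r=g-v$. Then $r$ is supported on $S^c\subseteq W'$, and
$$Qr=0,\qquad\|r\|_2\lesssim\sqrt{\beta/d}.$$
In particular, $Ar=(A_W-\theta d\,\Pi)r$, so
$$\|Qe^{iAg}-Qe^{iAv}\|_\infty\le2\|Ar\|_2\lesssim\sqrt\beta.$$

Entrywise, $|\cos g-\cos v|+|\sin g-\sin v-r|\le C|r|(|g'|+|r|)$. Since $\Pi r=0$ and the exponent in $\Psi$ has nonpositive real part,
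$$\|\Psi(g)-\Psi(v)\|_\infty\le Cd\,\|r\|_2\sqrt\beta\lesssim d^{-1/2+\nu}.$$
Lemma 2.4(i), applied to $v$, completes the proof. ∎

## References

1. J. Alt, R. Ducatez and A. Knowles. Localized phase for the Erdős–Rényi graph. *Comm. Math. Phys.*, 2024.
2. Á. Backhausz and B. Szegedy. On the almost eigenvectors of random regular graphs. *Ann. Probab.*, 2019.
3. M. Cucuringu, A. V. Singh, D. Sulem and H. Tyagi. Regularized spectral methods for clustering signed networks. arXiv:2011.01737.
4. R. Ducatez and R. Rivier. Spectral gap and embedded trees for the Laplacian of the Erdős–Rényi graph. arXiv:2309.17292.
5. C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.
6. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
7. C. Hoffman, M. Kahle and E. Paquette. Spectral gaps of random graphs and applications. arXiv:1201.0425.
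8. E. Hiesmayr and T. McKenzie. The spectral edge of constant degree Erdős–Rényi graphs. Preprint, 2023.
9. H. Huang and M. Rudelson. Size of nodal domains of the eigenvectors of a $G(n,p)$ graph. arXiv:1905.00447.
10. T. Kawamoto and Y. Kabashima. Limitations in the spectral method for graph partitioning: detectability threshold and localization of eigenvectors. arXiv:1502.06775.
11. F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová and P. Zhang. Spectral redemption: clustering sparse networks. arXiv:1306.5550.
12. P. Kurasov and S. Naboko. Rayleigh estimates for differential operators on graphs. *J. Spectr. Theory*, 2014.
13. C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. arXiv:1506.00669.
14. R. Abou-Chacra, P. W. Anderson and D. J. Thouless. A selfconsistent theory of localization. *J. Phys. C*, 1973.
15. S. J. Robertson. Matrix concentration for random signed graphs and community recovery in the signed stochastic block model. arXiv:2412.20620.
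16. Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. arXiv:1806.01468.
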